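# What TACT Remembers: The Permanent Imprint of a Faded Teacher in Transfer Actor-Critic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer actor-critic algorithm (TACT) guides a base station switching controller with a policy from another task. The weight of this teacher decays geometrically, so one expects its influence to disappear. In this paper, we show that it does not, and we compute what remains. For a teacher of strength $H$ on a finite irreducible Markov decision process, the probability of a state-action pair $z$ at stage $k$ is eventually of order $H^{\kappa(z)}(\log k)^{-\Delta(z)}$. Here $\Delta$ is the optimality gap, and the exponent $\kappa$ is computed by one pass through the teacher's ranking of the actions. A perfect teacher has exponent zero, and a suitably wrong teacher does better. When the actions do not affect the traffic, the best and the worst teachers both recommend the most expensive action and differ in their second choice. We also determine the recovery time from negative transfer, and show that power-law step sizes can raise it to a tower of exponentials. Finally, we give a variant that provably forgets.

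## I. Introduction

Switching off lightly loaded base stations (BSs) saves energy, but the right decision depends on traffic that is hard to forecast. Li, Zhao, Chen, Palicot and Zhang [1] proposed to learn it with an actor-critic method in the style of Konda and Borkar [2]. Their algorithm, TACT, mixes the learner's *native* policy with an *exotic* policy from an earlier task, which we call the teacher. The teacher's weight on an action shrinks each time that action is executed. This is meant to give a good start and then to discard any bad advice.

The convergence theorem in [1] concerns the limit alone. It does not say whether a learner that once had a teacher eventually behaves like one that never did. Recent rates for the projected Konda–Borkar scheme [3] use a global clock and involve no transfer. For a different, model-based learner, Zhan *et al.* [4] proved regret upper bounds that improve with the quality of the teacher. Wang *et al.* [5] studied how approximation errors limit a warm-started actor-critic.

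Besides, early experience is known to matter in related methods. Softmax policy gradient is sensitive to its initialization [6] and can take exponential time [7]. Pessimistic baselines make a learner commit to the actions it has tried [8], and deep learners show a primacy bias in experiments [9]. The baseline effect in [8] is the closest to our mechanism. To our knowledge, the effect left by advice that has already faded has not been determined.

This paper determines that effect for TACT and provides three insights.

- Firstly, we find the strategy of TACT up to constant factors, simultaneously at all stages after the advice has faded. The teacher leaves a permanent factor whose exponent depends only on how it *ranks* the actions.
- Secondly, correct advice is not the best advice in the long run. For traffic that does not depend on the actions, we identify the best and worst teachers exactly.
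- Thirdly, faster step sizes can make negative transfer far worse, whereas re-evaluating old experience with the current critic removes the imprint.

Section II gives the model. Section III states the imprint theorem and derives the recovery time. Section IV compares teachers and learning rules. Section V evaluates an example, and Section VI concludes. The main proof is in the Appendix.

**Table I. Main symbols.**

| Symbol | Meaning |
|---|---|
| $z=(s,a)$, $c(z)$ | State-action pair and its mean cost |
| $n_k(s)$, $n_k(z)$ | Occurrences before stage $k$ |
| $p_{\rm o},p_{\rm n},p_{\rm e}$ | Overall, native and exotic policy |
| $H$, $L=\log H$, $h$ | Strength of the teacher, its logarithm, and the teacher's profile |
| $f_0$, $f^*$ | Recommended and optimal strategy |
| $\Gamma[r]$, $\Delta=\Gamma[c]$ | Optimality gaps for cost $r$ and for the true cost |
| $\kappa$, $u^*$ | Imprint and recovery exponent |

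## II. System model and problem formulation

### A. System model

Consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, kernel $\mathcal P$ and discount factor $\gamma\in[0,1)$. In [1], states describe traffic loads and actions specify the active BSs.

At stage $k\ge0$ the controller executes $Z_k=(s_k,a_k)$. Given the past, the cost $C_k\in[0,\bar c]$ and the next state have a joint law depending only on $Z_k$. The mean cost is $c(Z_k)$. We measure costs and policies in units of the temperature, so that the temperature is one. All norms are maximum norms.

Let $D=\bar c/(1-\gamma)$ and $\theta\in(0,1)$. Starting from $V_0\in[0,D]^{\mathcal S}$ and $p_{\rm n}^{(0)}=0$, TACT selects actions by

$$
\pi_k(s,a)\propto e^{p_{\rm o}^{(k)}(s,a)},\qquad
p_{\rm o}^{(k)}(z)=\big(1-\theta^{n_k(z)}\big)p_{\rm n}^{(k)}(z)+\theta^{n_k(z)}p_{\rm e}(z).\tag{1}
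$$

With the temporal difference error $\delta_k=C_k+\gamma V_k(s_{k+1})-V_k(s_k)$, it updates only the entries

$$
\begin{aligned}
V_{k+1}(s_k)&=V_k(s_k)+\alpha(n_{k+1}(s_k))\,\delta_k,\\
p_{\rm n}^{(k+1)}(Z_k)&=p_{\rm n}^{(k)}(Z_k)-\beta(n_{k+1}(Z_k))\,\delta_k.
\end{aligned}\tag{2}
$$

Except in Section IV-B, we take

$$\alpha(n)=\frac1n,\qquad \beta(n)=\frac1{(n+1)\log(n+1)}.$$

These are the step sizes of [1], with $\beta$ shifted so that $\beta(1)$ is defined. In [1], $p_{\rm o}$ is also projected onto a large interval $[-p_{\rm t},p_{\rm t}]$. We take $p_{\rm t}=\infty$ and treat finite $p_{\rm t}$ in Remark 1.

Write $V^\pi[r]$ for the discounted value of a stationary strategy $\pi$ under a cost function $r$, and $V^*[r]$ for the minimal value. We omit $[r]$ when $r=c$. A function of $s$ is also regarded as a function of $(s,a)$. Define the *gain* and the *gap* by

$$G_V=V-c-\gamma\mathcal PV,\qquad G^\pi=G_{V^\pi},\qquad \Gamma[r]=r+\gamma\mathcal PV^*[r]-V^*[r].$$

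We use the following standard facts.

- The map $\Gamma$ is Lipschitz with constant $2/(1-\gamma)$.
- If $\min_a r(s,a)=0$ for every $s$, then $\Gamma[r]=r$.
- For every $W\in\mathbb R^{\mathcal S}$, $\Gamma[r+\gamma\mathcal PW-W]=\Gamma[r]$. This is shaping invariance [10].
- We have $\sum_a\pi(s,a)G^\pi(s,a)=0$ and, with $P_\pi$ the transition matrix of $\pi$,

$$V^\pi[r]-W=(I-\gamma P_\pi)^{-1}\sum_a\pi(\cdot,a)\,(r+\gamma\mathcal PW-W)(\cdot,a).\tag{3}$$

### B. Problem formulation

We fix the MDP and let the teacher become more confident.

**(A1)** Every deterministic stationary strategy induces an irreducible chain. The optimal strategy $f^*$ is unique.

**(A2)** The teacher satisfies $\|p_{\rm e}+Hh\|\le K_0$ for a fixed $K_0$ and a fixed $h\ge0$. In each state, $h$ vanishes at exactly one *recommended* action $f_0(s)$. The other pairs $z_1,\dots,z_J$ have distinct values $h_i=h(z_i)$, ordered so that $0<h_1<\dots<h_J$.

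For example, (A2) holds when $p_{\rm e}$ is the logarithm of a Boltzmann strategy with energies $h$ and inverse temperature $H$. Our problem is to find how $\pi_k$ depends on the teacher for

$$k\ge k_H:=\lceil e^{3h_JH}\rceil.$$

By that stage, with high probability, every weight $\theta^{n_k(z)}$ is doubly exponentially small in $H$ (Lemma 3).

An error is $O_P(1)$ if, for each $\varepsilon>0$, one constant bounds it with probability at least $1-\varepsilon$ for all large $H$, **simultaneously at all stages in the stated range**. We write $X\asymp_PY$ if $\log(X/Y)=O_P(1)$.

## III. Imprint of the transferred policy

### A. Motivation and formulation of the imprint

The teacher delays the first execution of $z_i$ until about stage $e^{Hh_i}$. By then the critic takes tiny steps, while the counter of $z_i$ still stands at zero. The pair therefore spends all its large steps, of total size about $\log H$, against an almost frozen critic. Its native policy records its gain over whichever strategy happened to be in use. Later updates add to this record but do not erase it. This suggests the following deterministic procedure.

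**Algorithm 1: Scoring the teacher's ranking.**

1. Give every recommended pair the score $x(s,f_0(s))=0$.
2. For $i=1,\dots,J$, write $z_i=(s,a)$ and set $x(z_i)=G^{f_{i-1}}(z_i)$. If $x(z_i)>x(s,f_{i-1}(s))$, obtain $f_i$ from $f_{i-1}$ by using $a$ in state $s$. Otherwise set $f_i=f_{i-1}$.
3. Return $y(s,a)=\max_{a'}x(s,a')-x(s,a)$.

We call $f_{i-1}(s)$ the *incumbent*. Unlike in policy iteration, an improving action need not be accepted. It must beat the score that the incumbent earned on its own arrival.

**(A3)** No comparison in Step 2 is a tie.

For each ranking, (A3) holds for all $c$ outside finitely many hyperplanes. Indeed, $c(z_i)$ enters $x(z_i)$ with coefficient $-1$ and does not enter any earlier score.

**Definition 1.** Let $Y=V^{f^*}[y]$. The *imprint* and the *recovery exponent* are

$$\kappa=\Delta-(y+\gamma\mathcal PY-Y),\qquad u^*=\max\Big\{1,\ \max_{z:\Delta(z)>0}\frac{\kappa(z)}{\Delta(z)}\Big\}.\tag{4}$$

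The imprint vanishes on optimal pairs. It depends on the teacher only through $f_0$ and the order $z_1,\dots,z_J$. It does not depend on the transfer rate factor $\theta$.

### B. Convergence analysis

**Theorem 1.** *Under (A1)–(A3), for all $k\ge k_H$,*

$$-\log\pi_k=\Gamma\big[\Delta\log\log k-\kappa\log H\big]+O_P(1).\tag{5}$$

*For comparison, without transfer ($p_{\rm o}=p_{\rm n}$), we have $\pi_k(z)\asymp_P(\log k)^{-\Delta(z)}$ for all $k\ge2$.*

*Proof.* The complete proof is in the Appendix. Lemma 3 shows that the pairs enter in the teacher's order. Lemma 4 shows that the native policy then equals $Lx$ up to a bounded error. Lemma 5 propagates this to all later stages with a bounded total error. ∎

To express the consequences, let $\mathcal E_k=\|V^{\pi_k}-V^*\|$ be the excess cost. Let $\Delta_{\min}$ be the smallest positive gap, and put

$$\kappa^*=\max\{\kappa(z):\Delta(z)=\Delta_{\min}\}.$$

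The *recovery time* $T_{\rm rec}$ is the last stage at which $\pi_k(s,f^*(s))<1/2$ for some $s$.

**Theorem 2.** *Under (A1)–(A3), the following hold.*

*(a) For all $k\ge\max\{k_H,\exp(H^{u^*})\}$,*
$$\pi_k(z)\asymp_P H^{\kappa(z)}(\log k)^{-\Delta(z)}.$$

*(b) The lower and upper limits of $(\log k)^{\Delta_{\min}}\mathcal E_k$ as $k\to\infty$ are both $\asymp_PH^{\kappa^*}$. Without transfer, both are $\asymp_P1$.*

*(c) If $u^*>1$, then $\log T_{\rm rec}\asymp_PH^{u^*}$.*

*Proof.* Put $r_k=\Delta\log\log k-\kappa L$. This function vanishes on optimal pairs and is nonnegative once $\log\log k\ge u^*L$. Then $\Gamma[r_k]=r_k$, which gives (a).

By (3) with $W=V^*$, $\mathcal E_k$ is within constant factors of $\sum_{\Delta(z)>0}\pi_k(z)$. This gives (b).

For (c), work on an event where the error in (5) is bounded, and let $A$ be a large constant. If $\log\log k\ge u^*L+A$, every suboptimal pair has $r_k(z)\ge A\Delta_{\min}$. Hence every optimal action has probability above $1/2$.

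Conversely, choose $k$ with $\log\log k\in[u^*L-A-1,\,u^*L-A]$. Since $u^*>1$, we have $k\ge k_H$ for large $H$. A pair $z=(s,a)$ attaining $u^*$ has $r_k(z)\le-A\Delta_{\min}$. Executing $z$ and then following $f^*$ shows that $V^*[r_k](s)\le-A\Delta_{\min}$, whereas $V^{f^*}[r_k]=0$. By (3),

$$\max_{s'}\Gamma[r_k](s',f^*(s'))\ge(1-\gamma)A\Delta_{\min}.$$

Thus some optimal action has probability below $1/2$, and $\log\log T_{\rm rec}=u^*L+O_P(1)$. ∎

The advice is gone after $e^{O(H)}$ stages. Nevertheless, recovery can take $\exp(\Theta(H^{u^*}))$ stages, and the factor $H^{\kappa^*}$ never disappears.

**Remark 1.** Suppose the projection of [1] is used with $p_{\rm t}\ge\|p_{\rm e}\|$. Since $\|p_{\rm n}^{(k)}\|\le D\log\log k+O(1)$, it is inactive as long as $\log\log k\le h_JH/D-O(1)$. So (5) holds for the projected algorithm throughout this range, which extends far beyond stage $\exp(H^{u^*})$.

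## IV. Choice of teacher and learning rule

### A. The best and the worst teachers

By Theorem 2(b), a smaller $\kappa^*$ means a smaller excess cost in the long run.

**Theorem 3.** *Assume (A1), and consider teachers satisfying (A2) and (A3).*

*(a) Every perfect teacher, meaning one with $f_0=f^*$, has $\kappa=0$.*

*For the remaining parts, let $n=|\mathcal A|\ge3$, and suppose $\Delta_{\min}$ is attained at a single pair $(s^\dagger,a^\dagger)$.*

*(b) Some teacher with $f_0\ne f^*$ has $\kappa^*<0$ and $u^*=1$.*

*(c) Suppose also that $\mathcal P(\cdot\mid s,a)$ does not depend on $a$, and that the actions $a_1,\dots,a_n$ have mean costs $c_1<\dots<c_n$ in state $s^\dagger$. Then*
$$-(c_n-c_1)\le\kappa^*\le c_n-c_2.$$
*The lower bound is attained exactly when the ranking in $s^\dagger$ begins with $a_n,a_1$. The upper bound is attained exactly when it begins with $a_n,a_2$.*

*Proof.* (a) Each arriving pair has score $-\Delta(z_i)<0$, so no incumbent is replaced. Hence $y=\Delta$, $Y=0$ and $\kappa=0$.

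(b) Let $f_0$ agree with $f^*$ except in $s^\dagger$, where it uses an action other than $f^*(s^\dagger)$ and $a^\dagger$. Let $z_1=(s^\dagger,f^*(s^\dagger))$ and $g=G^{f_0}(z_1)$. By (3),

$$V^{f_0}-V^*=g\,(I-\gamma P_{f^*})^{-1}\mathbf 1_{s^\dagger}.$$

Since $f_0$ is not optimal, $g>0$. Thus $f_1=f^*$, and every later pair has score $-\Delta(z_i)<0$. There are no ties, and $y$ vanishes on optimal pairs. Therefore $Y=0$ and $\kappa=\Delta-y\le\Delta$, which gives $u^*=1$. Finally, $y(s^\dagger,a^\dagger)=g+\Delta_{\min}$, so $\kappa^*=-g$.

(c) Now $G^f(s,a)=c(s,f(s))-c(s,a)$. Work in state $s^\dagger$, where $a^\dagger=a_2$. Let $b_j$ be the mean cost of the incumbent when $a_j$ arrives, with $b_j=c_j$ for the recommended action. Then $x(a_j)=b_j-c_j$, and (4) gives

$$\kappa(a_j)=(c_j-c_1)-\big(y(a_j)-y(a_1)\big)=b_j-b_1.\tag{6}$$

A replacement requires a positive score, so the incumbent's cost never increases. Moreover, if $a_n$ is recommended, the next action to arrive replaces it. Hence, for $j\ne n$, we have $b_j=c_n$ exactly when the ranking begins with $a_n,a_j$.

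The lower bound follows from $b_2\ge c_1$ and $b_1\le c_n$. Equality forces the beginning $a_n,a_1$. In that case $a_1$ stays incumbent, so indeed $b_2=c_1$.

For the upper bound, $\kappa^*=0$ if $a_1$ is recommended. Otherwise $b_1\ge c_2$ and $b_2\le c_n$. Equality forces the beginning $a_n,a_2$. In that case $a_2$ is incumbent when $a_1$ arrives, so indeed $b_1=c_2$. ∎

An expensive first recommendation makes the critic expect high costs, and the next action receives a large and lasting credit. The best teacher gives that credit to the optimal action. The worst gives it to the closest rival.

### B. Faster step sizes

One might attribute the slow recovery to the small actor steps in [1]. However, the usual power-law steps can be much worse.

**Theorem 4.** *Consider one state with actions $z_0,\dots,z_J$ and deterministic costs $c(z_0)>\dots>c(z_J)$. Let the teacher satisfy (A2) and rank them in this order, with $z_0$ recommended. Let $V_0=D$, $\alpha(n)=n^{-\mu_1}$ and $\beta(n)=n^{-\mu_2}$, where $0<\mu_1\le1$ and $0\le\mu_2<1$. Let $S_i$ be the first stage at which an action of index at least $i$ is executed. There is $\chi>0$ such that, with probability tending to one as $H\to\infty$,*

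$$S_1\ge e^{Hh_1/2},\qquad S_{i+1}\ge\exp\big(\chi S_i^{\mu_1(1-\mu_2)}\big)\quad(1\le i<J).$$

Thus the first execution of the optimal action is delayed by a tower of $|\mathcal A|-1$ exponentials. This includes the two-timescale range $1/2<\mu_1<\mu_2<1$.

*Proof.* Put $v_k=(1-\gamma)V_k$. Then $\delta_k=C_k-v_k$ and

$$v_{k+1}=v_k+(1-\gamma)(k+1)^{-\mu_1}(C_k-v_k).$$

Hence $v_k\ge c(z_{i-1})$ for $k\le S_i$. In particular, $p_{\rm n}(z_0)\ge0$ up to stage $S_1$. Each such stage leaves $z_0$ with probability $O(e^{-Hh_1})$, which proves the first bound.

Fix $1\le i<J$ and suppose $S_i=T<\infty$, since otherwise there is nothing to prove. Let $g$ be the smallest difference between consecutive costs. Up to stage $S_{i+1}$, after $j$ executions of $z_i$ we have

$$v-c(z_i)\ge g\big(1-(T+1)^{-\mu_1}\big)^j.$$

Indeed, an execution of $z_i$ multiplies the left side by at least $1-(T+1)^{-\mu_1}$. An execution of an earlier action averages it with a number that is at least $g$. Consequently

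$$p_{\rm n}(z_i)\ge g\sum_{l=1}^j l^{-\mu_2}\big(1-(T+1)^{-\mu_1}\big)^{l-1}\ge\frac g4\min\{j,T^{\mu_1}\}^{1-\mu_2},$$

because the geometric factor is at least $1/2$ for $l\le1+T^{\mu_1}/2$. Set $\chi=(1-\theta)g/4$ and $\phi(j)=\chi\min\{j,T^{\mu_1}\}^{1-\mu_2}$. By (1),

$$p_{\rm o}(z_i)\ge-Hh_i-K_0+\phi(j).$$

Now look only at executions of index at least $i$. If the first $j\ge0$ of them were all $z_i$, the next has a higher index with conditional probability at most

$$Je^{2K_0}e^{-H(h_{i+1}-h_i)}e^{-\phi(j)}.$$

For $j=0$ this bound does not involve $T$, and for $j\ge1$ the value of $T$ is already known. With $Q=\lceil\exp(\chi T^{\mu_1(1-\mu_2)})\rceil$,

$$\sum_{j<Q}e^{-\phi(j)}\le\sum_{j\ge0}e^{-\chi j^{1-\mu_2}}+2=O(1)$$

uniformly in $T$. So $S_{i+1}\ge Q$ except with probability $O(e^{-H(h_{i+1}-h_i)})$. A union bound over $i$ finishes the proof. ∎

### C. A variant that forgets

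The imprint arises because the native policy stores errors computed with obsolete critics. Borrowing the idea of experience replay [11], we can recompute them with the current critic:

$$p_{\rm n}^{(k)}(z)=-\sum_{j<k:\,Z_j=z}\beta(n_{j+1}(z))\big(C_j+\gamma V_k(s_{j+1})-V_k(s_j)\big).\tag{7}$$

This needs one weighted cost sum and $|\mathcal S|$ weighted transition counts per pair. Everything else is as in Section II.

**Theorem 5.** *Assume (A1) and (A2), and use (7). With probability tending to one, the controller follows $f_0$ for $e^{(h_1+o(1))H}$ stages, as TACT does. Moreover, $\pi_k(z)\asymp_P(\log k)^{-\Delta(z)}$ for all $k\ge k_H$.*

The proof is at the end of the Appendix.

## V. Numerical analysis

Take one traffic state and three switching actions with mean costs $0$, $1$ and $10$. Table II lists the exact exponents for all six rankings. They are computed from (6), without simulation.

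**Table II. Lasting effect of each ranking. Actions are named by their costs.**

| Ranking | $\kappa(1)$ | $\kappa(10)$ | $u^*$ | Order of $\mathcal E_k$ as $k\to\infty$ |
|---|---|---|---|---|
| No transfer | – | – | – | $1/\log k$ |
| 0, 1, 10 | 0 | 0 | 1 | $1/\log k$ |
| 0, 10, 1 | 0 | 0 | 1 | $1/\log k$ |
| 1, 0, 10 | 0 | −1 | 1 | $1/\log k$ |
| 1, 10, 0 | 0 | 0 | 1 | $1/\log k$ |
| 10, 0, 1 | −10 | 0 | 1 | $H^{-10}/\log k$ |
| 10, 1, 0 | 9 | 9 | 9 | $H^{9}/\log k$ |

The Boltzmann strategies of the last two teachers differ by only $e^{-\Theta(H)}$, and so do their expected costs. Yet the long-run excess costs of their students differ by a factor of order $H^{19}$. The last student needs $\exp(\Theta(H^9))$ stages to recover. Thus a teacher's own performance does not predict its lasting effect.

## VI. Conclusion

In this paper, we have determined what TACT retains of a transferred policy. The teacher fixes the order in which actions are first tried, and the per-action counters turn that order into a permanent factor in the strategy. Correct advice gives a good start but changes the long-run excess cost only by a bounded factor. Incorrect advice can change it polynomially in the teacher's strength, in either direction.

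These results concern strong teachers and long horizons, so they are consistent with the initial gains simulated in [1]. They assume that the largest exotic value in each state is near zero. This is a real restriction, since (1) is not invariant under shifts of $p_{\rm e}$. Rankings with ties, where the order of arrival is random, remain open.

## Appendix

### A. Preliminaries

Let
$$B(n)=\sum_{j=1}^n\beta(j)=\log\log n+B_0+O(1/n)\quad(n\ge2),$$
where $B_0$ is a constant, and let $\ell_k=\log\log(k+16)$. By induction, $V_k\in[0,D]^{\mathcal S}$ and $|\delta_k|\le D$. Hence, for $j\le k$,

$$|p_{\rm n}^{(k)}(z)-p_{\rm n}^{(j)}(z)|\le D\big(B(n_k(z))-B(n_j(z))\big).\tag{8}$$

In particular $\|p_{\rm n}^{(k)}\|\le DB(k)$. Since $h\ge0$ vanishes somewhere in each state, (1) gives

$$\log\pi_k(z)=-\theta^{n_k(z)}Hh(z)+O(\ell_k).\tag{9}$$

We also have

$$p_{\rm n}^{(k)}(z)=\sum_{j<k:\,Z_j=z}\beta(n_j(z)+1)\,G_{V_j}(z)-M_k(z),\tag{10}$$

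where $M_k(z)=\sum_{j<k}\beta(n_j(z)+1)\,\xi_j(z)$ and $\xi_j(z)=\mathbf 1\{Z_j=z\}(\delta_j+G_{V_j}(z))$.

We need one fact about stochastic shortest paths [12]. If every deterministic stationary strategy reaches $s$ almost surely from every state, the maximal expected hitting time $g_s$ is finite and satisfies

$$g_s(s)=0,\qquad g_s(s')=1+\max_a\mathcal Pg_s(s',a)\quad(s'\ne s).$$

By (A1), this applies to every $s$.

Let $\mathcal F_j$ be the history up to and including $s_j$. For each $s$ and $z=(s,a)$, the following are bounded martingale differences:

$$
\begin{gathered}
\xi_j(z),\qquad \mathbf 1\{s_j=s\}\big(\delta_j-E[\delta_j\mid\mathcal F_j]\big),\\
\mathbf 1\{s_j=s\}\big(\mathbf 1\{a_j=a\}-\pi_j(z)\big),\qquad g_s(s_{j+1})-E[g_s(s_{j+1})\mid\mathcal F_j].
\end{gathered}
$$

Let $\Omega_K$ be the event that, for all $k\ge1$, each of their sums over $j<k$ is at most $Kk^{2/3}$ in absolute value, and $\|M_k\|\le K$. Apply Azuma's inequality with a union bound to the sums. Apply Doob's inequality to $M$, using $\sum_n\beta(n)^2<\infty$. This shows that $P(\Omega_K)\to1$ as $K\to\infty$, uniformly in $H$.

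We fix $K$ and work on $\Omega_K$. Implied constants may depend on $K$, $K_0$, $h$, $\theta$ and the MDP. They do not depend on $H$, the stage or the sample path.

**Lemma 1.** *There is $\eta>0$ such that, for $0\le m<k$,*

$$
\begin{aligned}
n_k(s)-n_m(s)&\ge\eta(k-m)-O(k^{2/3}),\\
n_k(z)-n_m(z)&\ge\eta(k-m)\min_{m\le j<k}\pi_j(z)-O(k^{2/3}).
\end{aligned}
$$

*Proof.* The equation for $g_s$ gives

$$E[g_s(s_{j+1})\mid\mathcal F_j]-g_s(s_j)\le-1+(1+\|g_s\|)\mathbf 1\{s_j=s\}.$$

Summing over $m\le j<k$ proves the first bound with $\eta=\min_s(1+\|g_s\|)^{-1}$. The second follows from the first and
$$n_k(z)-n_m(z)=\sum_{m\le j<k}\mathbf 1\{s_j=s\}\pi_j(z)+O(k^{2/3}).\qquad∎$$

Let $\mathcal T_\pi V=\sum_a\pi(\cdot,a)(c+\gamma\mathcal PV)(\cdot,a)$.

**Lemma 2.** *There is $\lambda>0$ with the following property. Let $1\le m\le k$ and $U\in[0,D]^{\mathcal S}$, and suppose that*
$$\|\mathcal T_{\pi_j}V_j-U\|\le\gamma\|V_j-U\|+\epsilon\qquad(m\le j<k).$$
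*Then $\|V_k-U\|=O\big((m/k)^\lambda+m^{-1/3}+\epsilon\big)$. For any strategy $\pi$, the hypothesis holds with $U=V^\pi$ and $\epsilon=O(\max_{m\le j<k}\|\pi_j-\pi\|)$.*

The statement is pathwise, so $m$, $k$, $U$ and $\pi$ may be random.

*Proof.* The conclusion is trivial for bounded $m$. By Lemma 1 we may therefore assume that $n_j(s)\ge\eta j/2$ for all $j\ge m$. Since $\alpha(n)=1/n$, for $m\le u\le v\le k$ we have

$$
n_v(s)(V_v-U)(s)=n_u(s)(V_u-U)(s)+\sum_{\substack{u\le j<v\\ s_j=s}}(\mathcal T_{\pi_j}V_j-U)(s)+O(v^{2/3}).
$$

Put $w(u)=\max_{u\le j\le k}\|V_j-U\|$ and $R=\lceil4/\eta\rceil$. For $v\ge Ru$ we have $n_u(s)/n_v(s)\le1/2$. Hence, whenever $Ru\le k$,

$$w(Ru)\le\tfrac{1+\gamma}2\,w(u)+O(\epsilon+m^{-1/3}).$$

Iterating $\lfloor\log_R(k/m)\rfloor$ times from $w(m)\le D$ proves the bound. The last assertion holds because $\mathcal T_\pi$ is a $\gamma$-contraction fixing $V^\pi$. ∎

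### B. Arrival and scoring of the actions

Let $T_i$ be the stage at which $z_i$ is first executed. Fix $\sigma\in(\max\{\theta,2/3\},1)$, and put $T_i'=T_i+2\lceil T_i^\sigma\rceil$.

**Lemma 3.** *There are events $E_H$ with $P(E_H)\to1$ such that the following hold on $\Omega_K\cap E_H$ for large $H$.*

*(a) $\log T_i=Hh_i+O(\sqrt H)$. In particular, $T_1<T_1'<T_2<\dots<T_J'<\sqrt{k_H}/2$.*

*(b) $n_{T_i'}(z_i)\ge\sqrt{T_i}$, and $n_{T_1}(z)\ge\sqrt{T_1}$ for every recommended pair $z$.*

*(c) For some constant $C'$, all $z$ and all $k\ge\sqrt{k_H}$,*

$$n_k(z)\ge k(\log k)^{-C'},\qquad \|p_{\rm o}^{(k)}-p_{\rm n}^{(k)}\|\le1/k.\tag{11}$$

*Proof.* By (9), $\pi_k(z_i)=\exp(-\theta^{n_k(z_i)}Hh_i+O(L))$ for $k\le k_H$. Let $E_H$ be the event that, for every $i$:

- $T_i>\exp(Hh_i-\sqrt H)$;
- for each integer $0\le n\le H$, the state of $z_i$ is visited at most $\exp(\theta^nHh_i+\sqrt H)$ times among the stages $k\le k_H$ with $n_k(z_i)=n$.

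By a union bound, the first condition fails with probability at most $e^{-\sqrt H+O(L)}$. For a given $n$, failure of the second requires that many consecutive visits without executing $z_i$. This has probability at most $\exp(-e^{\sqrt H-O(L)})$. Hence $P(E_H)\to1$.

The first condition, the case $n=0$ of the second, and Lemma 1 give (a).

During the $\lceil T_i^\sigma\rceil$ stages starting at $T_i$, the state of $z_i$ is visited at least $\eta T_i^\sigma/2$ times. Since $\sigma>\theta$, this exceeds $1+H\exp(\theta Hh_i+\sqrt H)$. So the count of $z_i$ exceeds $H$ by the end of these stages. From then on, (9) gives $\pi_k(z_i)\ge e^{-O(\ell_k)}$. Recommended pairs satisfy this bound from the start.

The second bound of Lemma 1 now gives (b), because $\sigma>2/3$. Applied on $[\lceil k/2\rceil,k]$, it gives the first part of (11). The second part follows from (1), since $\|p_{\rm n}^{(k)}\|+\|p_{\rm e}\|=O(\log k)$ in this range. ∎

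**Lemma 4.** *On $\Omega_K\cap E_H$, for large $H$, we have $-\log\pi_{k_H}=Ly+O(1)$.*

*Proof.* Every $n\in[\sqrt{T_1},k_H]$ satisfies $B(n)=L+O(1)$. By (8), we therefore have the following property.

(F) Once the count of a pair reaches $\sqrt{T_1}$, its native policy changes by $O(1)$ up to stage $k_H$.

For $j\le T_1$, (9) gives $\|\pi_j-f_0\|=O(e^{-Hh_1/2})$. Lemma 2 with $m=\lceil\sqrt j\rceil$ then gives, for some $\lambda'>0$,

$$\|V_j-V^{f_0}\|=O\big((j+1)^{-\lambda'}+e^{-Hh_1/2}\big)\qquad(j\le T_1).\tag{12}$$

A recommended pair $z$ has $G^{f_0}(z)=0$, and its $n$th execution occurs at a stage $j\ge n-1$. So (10) yields

$$|p_{\rm n}^{(T_1)}(z)|=O\Big(1+\sum_n\beta(n)n^{-\lambda'}+Le^{-Hh_1/2}\Big)=O(1).$$

By (F), this remains true up to $k_H$.

By (A3) and induction, $f_i(s)$ has strictly the largest score in state $s$ among the recommended pairs and $z_1,\dots,z_i$. Let $\omega>0$ be a lower bound for all these margins. We prove by induction on $i$ that

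$$\|V_{T_i}-V^{f_{i-1}}\|=O(H^{-\omega}),\qquad p_{\rm n}^{(k)}(z_i)=Lx(z_i)+O(1)\quad(T_i'\le k\le k_H).\tag{13}$$

For $i=1$, the first estimate follows from (12). Suppose it holds for $i$. Between $T_i$ and $T_i'$, every critic step is $O(1/T_i)$, so the critic moves by $O(T_i^{\sigma-1})$ in total. Thus $G_{V_j}(z_i)=x(z_i)+O(H^{-\omega})$ throughout this interval. By (10) and Lemma 3(b),

$$p_{\rm n}^{(T_i')}(z_i)=\big(x(z_i)+O(H^{-\omega})\big)\big(L+O(1)\big)+O(1)=Lx(z_i)+O(1).$$

Together with (F), this proves the second estimate.

Now let $i<J$ and $T_i'\le j\le T_{i+1}$. The recommended pairs and $z_1,\dots,z_i$ have counts at least $\sqrt{T_1}$, so their overall policy is $Lx+O(1)$. Every other pair has overall policy at most $-Hh_1+K_0$. Hence $\|\pi_j-f_i\|=O(H^{-\omega})$. Since $T_i'/T_{i+1}$ is exponentially small in $H$, Lemma 2 gives the first estimate in (13) for $i+1$.

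Finally, (11) and (13) give $p_{\rm o}^{(k_H)}=Lx+O(1)$. Normalizing in each state proves the lemma. ∎

### C. Learning after the advice has faded

The continuous-time natural policy gradient flow is known to trace the solutions of entropy-regularized MDPs; see Müller and Cayci [13, Theorem 3.9]. The last step below uses that idea. The preceding steps show that the sampled recursion follows a discretization of this flow with summable errors.

**Lemma 5.** *Suppose that $m$ exceeds a sufficiently large constant and that (11) holds for all $z$ and all $k\ge\sqrt m$. Then, for all $k\ge m$,*

$$-\log\pi_k=\Gamma\big[(\log\log k-\log\log m)\,c-\log\pi_m\big]+O(1).$$

*Proof.* Put
$$k_i=2^im,\qquad t_i=\log k_i,\qquad \epsilon_i=\frac{\log t_i}{t_i},\qquad d_i=\log\frac{t_{i+1}}{t_i}.$$
Then $d_i=O(\epsilon_i)$ and $\sum_i\epsilon_i^2=O(1)$. Write $\varpi_i=\pi_{k_i}$, $G_i=G^{\varpi_i}$ and $p_i=p_{\rm n}^{(k_i)}$.

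*Step 1: the strategy varies slowly.* On the interval $I_i=[\lfloor k_it_i^{-1/\lambda}\rfloor,k_{i+1}]$, (11) gives $\log n_k(z)=t_i+O(\log t_i)$. Therefore

$$B(n_k(z))=\log t_i+B_0+O(\epsilon_i)\qquad(k\in I_i).\tag{14}$$

By (8) and (11), $\log\pi_k=\log\varpi_i+O(\epsilon_i)$ on $I_i$. Lemma 2, started at the left end of $I_i$, gives

$$V_k=V^{\varpi_i}+O(\epsilon_i)\qquad(k_i\le k\le k_{i+1}).\tag{15}$$

Using (15) at $k_{i+1}$ for both $i$ and $i+1$, we obtain $G_{i+1}-G_i=O(\epsilon_i)$.

*Step 2: the differences between counters telescope.* The weights $\beta(n_j(z)+1)$ are nonincreasing in $j$. Summation by parts and (11) give

$$|M_{k_{i+1}}(z)-M_{k_i}(z)|=O\big(\beta(n_{k_i}(z))\,k_i^{2/3}\big)=O(\epsilon_i^2).$$

Define $\rho_i(z)=B(n_{k_i}(z))-\log t_i-B_0$, which is $O(\epsilon_i)$ by (14). From (10), (14) and (15), with products taken entrywise,

$$p_{i+1}-p_i=(d_i+\rho_{i+1}-\rho_i)\,G_i+O(\epsilon_i^2).$$

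Set $q_i=p_i-\rho_iG_i$. Then

$$q_{i+1}-q_i=d_iG_i+\rho_{i+1}(G_i-G_{i+1})+O(\epsilon_i^2)=d_iG_i+O(\epsilon_i^2).\tag{16}$$

*Step 3: the normalizer is almost conserved.* Let $\Lambda_i(s)=\log\sum_ae^{q_i(s,a)}$. Since $q_i=p_{\rm o}^{(k_i)}+O(\epsilon_i)$, we have $\log\varpi_i=q_i-\Lambda_i+O(\epsilon_i)$. The log-sum-exp function has gradient $\varpi_i(s,\cdot)+O(\epsilon_i)$ at $q_i(s,\cdot)$, and its Hessian is bounded. Hence

$$\Lambda_{i+1}(s)-\Lambda_i(s)=d_i\sum_a\varpi_i(s,a)G_i(s,a)+O(\epsilon_i^2)=O(\epsilon_i^2).\tag{17}$$

*Step 4: summation.* Add (16) and (17) over the blocks. With $W_i=\sum_{l<i}d_lV^{\varpi_l}$, this gives

$$-\log\varpi_i=\log(t_i/t_0)\,c-\log\pi_m+\gamma\mathcal PW_i-W_i+O(1).$$

Apply the Lipschitz map $\Gamma$ to both sides. On the right, shaping invariance removes $W_i$. The left side changes by $O(1)$, because its minimum in each state lies in $[0,\log|\mathcal A|]$. This proves the claim at $k=k_i$. Step 1 extends it to the intermediate stages. ∎

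### D. Proof of Theorem 1

On $\Omega_K\cap E_H$, Lemma 3(c) allows us to apply Lemma 5 with $m=k_H$. We have $\log\log k_H=L+O(1)$. Lemma 4 and the Lipschitz property of $\Gamma$ therefore give

$$-\log\pi_k=\Gamma\big[(\log\log k-L)\,c+Ly\big]+O(1)\qquad(k\ge k_H).$$

Up to shaping terms, $c$ equals $\Delta$, and by (4), $y$ equals $\Delta-\kappa$. The argument of $\Gamma$ may thus be replaced by $\Delta\log\log k-\kappa L$. Taking first $K$ and then $H$ large makes $P(\Omega_K\cap E_H)$ arbitrarily close to one. This proves (5).

Without transfer, $\pi_k\ge e^{-O(\ell_k)}$ from the start. By Lemma 1, (11) holds beyond a constant stage. Lemma 5 with a constant $m$ gives $-\log\pi_k=\Delta\log\log k+O(1)$. The finitely many earlier stages are covered by (8). ∎

### E. Proof of Theorem 5

Lemmas 1–3 use the actor update only through $\|p_{\rm n}^{(k)}\|\le DB(k)$, which also holds for (7). Lemma 3(a) therefore gives the first assertion.

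Add to $\Omega_K$ the requirement that, for all $z$, $s'$ and $k$, the martingales

$$
\sum_{j<k:\,Z_j=z}\beta(n_{j+1}(z))\big(C_j-c(z)\big),\qquad
\sum_{j<k:\,Z_j=z}\beta(n_{j+1}(z))\big(\mathbf 1\{s_{j+1}=s'\}-\mathcal P(s'\mid z)\big)
$$

are bounded by $K$. By Doob's inequality, we still have $P(\Omega_K)\to1$ uniformly in $H$. Now (7) gives $p_{\rm n}^{(k)}(z)=B(n_k(z))G_{V_k}(z)+O(1)$. On $\Omega_K\cap E_H$, (11) then implies

$$p_{\rm o}^{(k)}=G_{V_k}\log\log k+O(1)\qquad(k\ge\sqrt{k_H}).\tag{18}$$

The mean of a vector under its own Boltzmann distribution is within $\log|\mathcal A|$ of its maximum. Hence $\mathcal T_{\pi_k}V_k$ is within $O(1/\log\log k)$ of $\min_a(c+\gamma\mathcal PV_k)(\cdot,a)$. The latter is within $\gamma\|V_k-V^*\|$ of $V^*$.

For $k\ge k_H$, Lemma 2 with $U=V^*$ and $m=\lceil\sqrt k\rceil$ thus gives $\|V_k-V^*\|=O(1/\log\log k)$. Substituting in (18) yields $p_{\rm o}^{(k)}=-\Delta\log\log k+O(1)$, which proves the theorem. ∎
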